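\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\journalname{}

\begin{document}

\title{Exact smoothing for multiobjective composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper asks whether a strongly convex multiobjective composite problem can be replaced by a smooth convex problem with the same Pareto set, as the Moreau envelope does for one objective. For two objectives, we characterize the Pareto sets of smooth strongly convex problems and deduce that the answer is yes when each objective is quadratic plus polyhedral. For three or more objectives, an open set of such problems has Pareto sets that are not even homeomorphic to that of a differentiable strongly convex problem, with any number of objectives and variables. For these problems, the smallest Hausdorff error attainable with condition number $\kappa$ has exact order $1/\kappa$. Finally, for $m$ objectives we construct a smooth envelope with $m-1$ additional variables that reproduces the solution of every weighted sum, and we prove that this number cannot be reduced.
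\end{abstract}

\section{Introduction}

The subject of this paper is the class of multiobjective composite optimization problems (MCOPs)
\begin{align}\label{MCOP}
\min_{x\in\R^n}\ F(x)=(F_1(x),\dots,F_m(x))^T,\qquad F_j=f_j+g_j. \tag{MCOP}
\end{align}
Each $f_j:\R^n\to\R$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and each $g_j:\R^n\to\R$ is convex and possibly nonsmooth. Typical terms $g_j$ are sparsity penalties and worst-case costs over an uncertainty set.

Descent methods for MCOPs usually keep the terms $g_j$ inside a min-max subproblem. Tanabe et al.\ \cite{TFY19} introduced the proximal gradient method, Ansary \cite{A23} a Newton-type method, and Peng and Ren \cite{PR21} a quasi-Newton method. Jiang \cite{J23} combined one BFGS matrix per objective with a nonmonotone line search, and Chen and Yang \cite{CY26} recently gave a method with a single matrix.

Scalar optimization has a second route. The Moreau envelope of a convex function is smooth, convex and has the same minimizers, so a smooth quasi-Newton method can be applied to it, as in Lin et al.\ \cite{LMH19}. The conclusion of \cite{J23} proposes to carry this approach over to MCOPs. That proposal leads to a prior question.
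\begin{quote}
\emph{Is the Pareto set of an MCOP the Pareto set of some smooth convex problem? If not, what must be given up to make the problem smooth?}
\end{quote}

To our knowledge this question has not been studied. The smoothing methods of \cite{AMV26,LZ24} regularize the maximum in a scalarization and produce scalar problems. Hamada et al.\ \cite{HH20,HI19} proved that the Pareto set of a differentiable strongly convex problem is a continuous image of a simplex, and is homeomorphic to it when the Jacobian has rank $m-1$. Mizota et al.\ \cite{MHI21} obtained the first conclusion without differentiability. In the absence of a rank condition, these results do not distinguish smooth from nonsmooth Pareto sets. Tour\'e et al.\ \cite{TABH18} described the Pareto sets of two convex quadratics, and Gebken and Peitz \cite{GP19} constructed objectives whose Pareto critical set contains given data points.

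In this paper, we answer the question in four parts.

Firstly, we find a property of smooth Pareto sets that needs no rank condition. Removing a point from the Pareto set of a differentiable strongly convex problem leaves a set that is empty, contractible or homotopy equivalent to a sphere. This fails on an open set of MCOPs with three objectives and terms $g_j(x)=\|A_jx\|_1$, the form used in the experiments of \cite{J23}. With five objectives, it does not help to drop strong convexity from the smooth problem.

Secondly, we determine the resulting error. For these MCOPs, every smooth problem with condition number $\kappa$, with any number of objectives, misses the Pareto set by at least a constant times $1/\kappa$. Smoothing each $g_j$ by its Moreau envelope attains this order.

Thirdly, we characterize the arcs that are Pareto sets of smooth strongly convex problems. It follows that every MCOP with two quadratic plus polyhedral objectives can be smoothed exactly. In this class, three objectives is therefore the threshold.

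Finally, we show that $m-1$ additional variables remove the obstruction for every MCOP, and that fewer do not suffice if the solutions of the weighted sums are to be kept. The objectives of the resulting envelope differ by linear functions, so their BFGS matrices coincide.

Section 2 collects the tools. Sections 3 to 6 prove the four results in the order above, and Section 7 concludes.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, $\preceq$ for the componentwise order, $\Delta_p$ for the unit simplex in $\R^p$ and $d_H$ for the Hausdorff distance. A polyhedral function is a maximum of finitely many affine functions. A map $G:\R^N\to\R^p$ is called convex or strongly convex if all its components are. Its Pareto set $P(G)$ consists of the points $x$ for which no $y$ satisfies $G(y)\preceq G(x)$ and $G(y)\ne G(x)$.

For $\lambda\in\Delta_p$ let $G_\lambda=\sum_j\lambda_jG_j$. If $G$ is convex, every point of $P(G)$ minimizes some $G_\lambda$ \cite{E05}. If $G$ is strongly convex, $x_G(\lambda)$ denotes the unique minimizer of $G_\lambda$.

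\begin{definition}
For $\kappa\ge1$, let $\mathcal S_\kappa$ be the class of maps $G:\R^n\to\R^p$, with $p$ arbitrary, such that each $G_j$ is $\mu_j$-strongly convex with a $\kappa\mu_j$-Lipschitz gradient for some $\mu_j>0$. Let $\mathcal S=\bigcup_\kappa\mathcal S_\kappa$. An \emph{exact smoothing} of $F$ is a map $G\in\mathcal S$ with $P(G)=P(F)$. The \emph{smoothing error} of $F$ is
$$\err_F(\kappa)=\inf_{G\in\mathcal S_\kappa}d_H(P(G),P(F)).$$
\end{definition}

No other relation between $G$ and $F$ is required. Rescaling the objectives does not change $P(G)$, so we may take $\mu_j=1$.

For a finite convex function $h$ and $\gamma>0$, the Moreau envelope is $h^\gamma(z)=\min_u\{h(u)+\|u-z\|^2/(2\gamma)\}$. It is convex with a $1/\gamma$-Lipschitz gradient, and
\begin{equation}\label{moreau}
\zeta=\nabla h^\gamma(z)\iff\zeta\in\partial h(z-\gamma\zeta).
\end{equation}
In that case $h^\gamma(z)=h(z-\gamma\zeta)+\frac\gamma2\|\zeta\|^2$. We use three further known results.

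\begin{theorem}[Proposition 1, \cite{MHI21}]\label{simplex}
If $G$ is strongly convex, then $x_G$ is a continuous map of $\Delta_p$ onto $P(G)$.
\end{theorem}

In particular, for strongly convex $G$ the set $P(G)$ is compact, and
\begin{equation}\label{strict}
x\in P(G),\quad G(y)\preceq G(x)\quad\Longrightarrow\quad y=x.
\end{equation}

\begin{theorem}[\cite{N78}; Chapter 3, \cite{E05}]\label{connected}
If $G$ is convex and $X$ is nonempty, compact and convex, then the Pareto set of $G$ over $X$ is nonempty and connected.
\end{theorem}

\begin{theorem}[Theorem 1.3, \cite{AM16}]\label{extension}
Let $Z\subset\R^N$, $\phi:Z\to\R$ and $\xi:Z\to\R^N$. Suppose that, for some $b>0$ and all $z,z'\in Z$,
$$\phi(z')-\phi(z)-\langle\xi(z),z'-z\rangle\ge b\|\xi(z')-\xi(z)\|^2.$$
Then there is a convex function $h$ on $\R^N$ with a Lipschitz gradient such that $h=\phi$ and $\nabla h=\xi$ on $Z$.
\end{theorem}

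\begin{lemma}\label{interp}
Suppose that, for some $b>0$ and all $z,z'\in Z$,
$$\phi(z')-\phi(z)-\langle\xi(z),z'-z\rangle\ge b\left(\|z'-z\|^2+\|\xi(z')-\xi(z)\|^2\right).$$
Then the function $h$ in Theorem \ref{extension} can be chosen strongly convex.
\end{lemma}
{\it Proof}
We may assume $b\le1$. Replace $\phi(z)$ by $\phi(z)-\frac b2\|z\|^2$ and $\xi(z)$ by $\xi(z)-bz$. The new left-hand side is at least
$$\tfrac b2\|z'-z\|^2+b\|\xi(z')-\xi(z)\|^2\ge\tfrac b4\|\xi(z')-\xi(z)-b(z'-z)\|^2.$$
Apply Theorem \ref{extension} and add $\frac b2\|\cdot\|^2$.
\qed

The next lemma is a standard device. Retractions onto efficient sets go back to Peleg \cite{P72}, and the min-max problem in the proof defines the merit function of \cite{TFY24}.

\begin{lemma}\label{retract}
Suppose $G:\R^N\to\R^p$ is strongly convex. There is a continuous map $R:\R^N\to P(G)$ that fixes $P(G)$ and satisfies $G(R(x))\preceq G(x)$. Consequently:
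\begin{enumerate}
\item[(a)] every set $P(G)\cap\{G_j<t\}$ is connected or empty;
\item[(b)] if $\{G_i<s\}$ and $\{G_j<t\}$ have a common point, they have one in $P(G)$.
\end{enumerate}
\end{lemma}
{\it Proof}
Let $R(x)$ be the unique minimizer of $y\mapsto\max_j\{G_j(y)-G_j(x)\}$. Comparison with $y=x$ gives $G(R(x))\preceq G(x)$. Uniqueness gives $R(x)\in P(G)$, and \eqref{strict} shows that $R$ fixes $P(G)$. If $\mu_0$ is a common modulus of strong convexity, adding the quadratic growth inequalities at $R(x)$ and $R(x')$ gives
$$\mu_0\|R(x)-R(x')\|^2\le2\|G(x)-G(x')\|_\infty.$$
So $R$ is continuous. The set in (a) is the image under $R$ of the convex set $\{G_j<t\}$. For (b), apply $R$ to a common point.
\qed

\begin{lemma}\label{three}
Among any three unit vectors there are two, $u$ and $u'$, for which some unit vector $d$ satisfies $\langle u,d\rangle\le-\frac12$ and $\langle u',d\rangle\le-\frac12$.
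\end{lemma}
{\it Proof}
Expanding the squared norm of the sum of the three vectors gives a pair with $\langle u,u'\rangle\ge-\frac12$. Then $\|u+u'\|\ge1$. For $d=-(u+u')/\|u+u'\|$, both inner products equal $-\frac12\|u+u'\|$.
\qed

\section{An Obstruction to Exact Smoothing}

We first show that the directional derivatives at a Pareto optimum determine the homotopy type of the rest of the Pareto set.

\begin{theorem}\label{sphere}
Suppose $G:\R^N\to\R^p$ is strongly convex and $c\in P(G)$. Then $P(G)\setminus\{c\}$ is homotopy equivalent to
$$D=\{d\in\R^N:\ G_j'(c;d)<0\ \text{for some}\ j\}.$$
If $G$ is differentiable at $c$, then $P(G)\setminus\{c\}$ is empty, contractible or homotopy equivalent to a sphere. In particular, it has at most two connected components.
\end{theorem}
{\it Proof}
Let $U=\bigcup_j\{G_j<G_j(c)\}$. By \eqref{strict}, $U\cap P(G)=P(G)\setminus\{c\}$. If $G_j(x)<G_j(c)$, the same inequality holds on the segment from $x$ to $R(x)$. Hence $P(G)\setminus\{c\}$ is a deformation retract of $U$.

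For a unit vector $u$, convexity shows that $\{t>0:c+tu\in U\}$ is empty when $u\notin D$, and is a nonempty interval with left endpoint $0$ when $u\in D$. Since $U$ is open, a partition of unity gives a continuous function $\tau>0$ on the unit vectors of $D$ with $c+\tau(u)u\in U$. Both $U-c$ and $D$ deformation retract along rays onto the set of points $\tau(u)u$. This proves the first claim.

In the differentiable case, $D$ is the complement of the convex cone
$$K=\{d:\ \langle\nabla G_j(c),d\rangle\ge0\ \text{for all}\ j\}.$$
If $K$ is a subspace, then $D$ is empty or deformation retracts onto the unit sphere of $K^\perp$. Otherwise, choose $k\in K$ with $-k\notin K$. For $0\le t<1$, the relation $(1-t)d-tk\in K$ implies $d\in K$. So $D$ is star-shaped about $-k$, and is contractible.
\qed

A weaker restriction survives without strong convexity.

\begin{proposition}\label{four}
Suppose $G:\R^N\to\R^p$ is convex and differentiable, $P(G)$ is bounded and $c\in P(G)$. Then $P(G)\setminus\{c\}$ has at most four connected components.
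\end{proposition}
{\it Proof}
The convex set $S=\{G\preceq G(c)\}=\{G=G(c)\}$ lies in $P(G)$ and is therefore bounded. All nonempty sets $X_b=\{G\preceq b\}$ have the same recession cone \cite[Section 8]{R70}, so they are compact. The Pareto set of $G$ over $X_b$ is $P(G)\cap X_b$. By Theorem \ref{connected}, statements (a) and (b) of Lemma \ref{retract} remain true. For (a), take $b$ to be the componentwise maximum of the values at two given points. For (b), take $b$ to be the value at a common point.

The set $S\setminus\{c\}$ has at most two components. If $P(G)\setminus\{c\}$ has five or more, then three of them, $C_1,C_2,C_3$, miss $S$. A point of $C_i$ is not dominated by $c$, so it lies in $U_i=\{h_i<h_i(c)\}$ for some objective $h_i$ of $G$. By (a), $P(G)\cap U_i\subset C_i$. By (b), the sets $U_i$ are pairwise disjoint. However, the gradients $\nabla h_i(c)$ are nonzero, so Lemma \ref{three} gives a common descent direction for two of the $h_i$. This is a contradiction.
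\qed

\begin{definition}
The set $P(F)$ has $k$ \emph{branches} at $c\in P(F)$ if $P(F)\setminus\{c\}$ is a union of nonempty sets $C_1,\dots,C_k$ such that, for some $\theta\in(0,1]$,
\begin{equation}\label{branch}
\|x-x'\|\ge\theta\|x-c\|\qquad\text{for all}\ x\in C_i,\ x'\in C_l,\ i\ne l.
\end{equation}
\end{definition}

The sets $C_i$ are then disjoint and relatively open, so $P(F)\setminus\{c\}$ has at least $k$ components. Merging two of them gives $k-1$ branches. The basic example, with $n=m$, is
\begin{equation}\label{lasso}
F_j(x)=\tfrac12\|x-\alpha e_j\|^2+\|x\|_1,\qquad x_F(\lambda)_i=\max\{\alpha\lambda_i-1,0\}.
\end{equation}
For $\alpha=\frac32$, at most one coordinate of $x_F(\lambda)$ is nonzero, and $P(F)$ is the union of the $m$ segments $[0,\frac12e_j]$. The branching persists under perturbation.

\begin{theorem}\label{impossible}
Let $n=m\ge3$ and $g_j(x)=\|A_jx\|_1$ with $A_j\in\R^{n\times n}$. Suppose that
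\begin{equation}\label{open}
\left\|\nabla f_j(0)+\tfrac32e_j\right\|_\infty+\|A_j-I\|_1<\tfrac1{10}\qquad\text{for all}\ j,
\end{equation}
where the matrix norm is induced by $\|\cdot\|_1$. Then $P(F)$ has $m$ branches at $0$. It is not homeomorphic to $P(G)$ for any differentiable strongly convex $G:\R^N\to\R^p$, whatever $N$ and $p$ are. If $m\ge5$, the same holds for all differentiable convex $G$.
\end{theorem}
{\it Proof}
By \eqref{open}, $F_j'(0;d)$ differs from $\|d\|_1-\frac32d_j$ by at most $\frac1{10}\|d\|_1$. Hence $F_j'(0;e_j)<0$. Since $F_j(x)-F_j(0)\ge F_j'(0;x)$, we also have
\begin{equation}\label{cone}
F_j(x)\le F_j(0)\quad\Longrightarrow\quad x_j\ge\tfrac35\|x\|_1.
\end{equation}
No $x\ne0$ satisfies the last inequality for two indices, so $0\in P(F)$.

The set $C_j=P(F)\cap\{F_j<F_j(0)\}$ contains the minimizer of $F_j$. By \eqref{strict}, these sets cover $P(F)\setminus\{0\}$. For $x\in C_i$ and $x'\in C_l$ with $i\ne l$, \eqref{cone} gives
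$$\sqrt2\,\|x-x'\|\ge(x_i-x_l)+(x'_l-x'_i)\ge\tfrac15(\|x\|_1+\|x'\|_1).$$
Thus \eqref{branch} holds with $\theta=\frac18$. The other claims follow from Theorem \ref{sphere} and Proposition \ref{four}, since a set homeomorphic to $P(F)$ is compact.
\qed

\begin{remark}
Theorem \ref{sphere} detects more than branching. Take $m=4$ and $\alpha=\frac52$ in \eqref{lasso}. The descent cones at $0$ are the open convex sets $\{d_j>\frac25\|d\|_1\}$. Any two meet and no three do. By the nerve theorem, $P(F)\setminus\{0\}$ is homotopy equivalent to the complete graph on four vertices. It is connected, but it is neither contractible nor a homotopy sphere, so $F$ has no exact smoothing.
\end{remark}

\section{Error Analysis}

We now make the obstruction quantitative. Three branches force three disjoint sublevel sets of the smooth problem to pass close to $c$. A bound on the condition number limits how close they can come.

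\begin{theorem}\label{lower}
Suppose $P(F)$ has three branches at $c$. Then there is $a>0$ such that $\err_F(\kappa)\ge a/\kappa$ for all $\kappa\ge1$.
\end{theorem}
{\it Proof}
Translate so that $c=0$. Fix points $b_i\in C_i$ for $i=1,2,3$, and put $\ell=\min_i\|b_i\|$ and $T=1+\max_{x\in P(F)}\|x\|$. Choose $a\in(0,1]$ with
\begin{equation}\label{choice}
64a<\theta\ell,\qquad 32aT<\theta\ell^2.
\end{equation}
Put $\epsilon=a/\kappa$ and $\rho=4\epsilon/\theta$. Assume that some $G\in\mathcal S_\kappa$, with all $\mu_j=1$, satisfies $d_H(P(G),P(F))<\epsilon$.

The open sets
$$N_i=\{x:\ \|x\|>\rho,\ \dist(x,C_i)<\epsilon\}$$
cover $P(G)\cap\{\|x\|>\rho\}$. They are pairwise disjoint, because a common point of two of them would give $2\epsilon>\theta(\rho-\epsilon)\ge3\epsilon$ by \eqref{branch}.

Choose $q_i\in P(G)$ with $\|q_i-b_i\|<\epsilon$, so that $\|q_i\|\ge\ell/2$. The point $q_i$ minimizes some $G_\lambda$, and hence $G_\lambda(0)\ge G_\lambda(q_i)+\frac12\|q_i\|^2$. So some objective $h_i$ of $G$ satisfies
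\begin{equation}\label{drop}
h_i(q_i)\le h_i(0)-\tfrac12\|q_i\|^2\le h_i(0)-\ell^2/8.
\end{equation}
Let $w_i=\nabla h_i(0)$. Strong convexity and \eqref{drop} give $-\langle w_i,q_i\rangle\ge\|q_i\|^2$. The minimizer of $h_i$ lies in $P(G)$ and has norm at most $T$. Therefore
\begin{equation}\label{gradient}
\ell/2\le\|w_i\|\le\kappa T.
\end{equation}

Consider $U_i=\{h_i<h_i(0)-\rho\|w_i\|\}$. By convexity, all its points have norm greater than $\rho$. It contains $q_i$, by \eqref{drop} and $\rho\|w_i\|\le4aT/\theta<\ell^2/8$. In particular, $q_i\in N_i$. Lemma \ref{retract}(a) now gives $P(G)\cap U_i\subset N_i$, and Lemma \ref{retract}(b) shows that $U_1,U_2,U_3$ are pairwise disjoint.

By Lemma \ref{three}, some unit vector $d$ satisfies $\langle w_i,d\rangle\le-\frac12\|w_i\|$ for two indices $i$. By \eqref{choice} and \eqref{gradient}, $8\kappa\rho=32a/\theta<\|w_i\|$. For both indices, the descent lemma gives
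$$h_i(4\rho d)\le h_i(0)-2\rho\|w_i\|+8\kappa\rho^2<h_i(0)-\rho\|w_i\|.$$
Thus $4\rho d$ belongs to two of the sets $U_i$, a contradiction.
\qed

The matching upper bound comes from smoothing each nonsmooth term separately.

\begin{theorem}\label{upper}
Suppose the $g_j$ are all polyhedral, or all equal to one Lipschitz function. Let $G_j=f_j+g_j^\gamma$. There is a constant $C$ such that, for all sufficiently small $\gamma>0$,
$$\max_{\lambda\in\Delta_m}\|x_G(\lambda)-x_F(\lambda)\|\le C\gamma.$$
If in addition $P(F)$ has three branches at some point, as in Theorem \ref{impossible}, then $\err_F(\kappa)=\Theta(1/\kappa)$ as $\kappa\to\infty$.
\end{theorem}
{\it Proof}
Let $M$ be a common Lipschitz constant of the $g_j$. Put $x=x_G(\lambda)$, $\xi_j=\nabla g_j^\gamma(x)$ and $u_j=x-\gamma\xi_j$. By \eqref{moreau} and optimality,
$$\xi_j\in\partial g_j(u_j),\qquad\|x-u_j\|\le\gamma M,\qquad\nabla f_\lambda(x)+\sum_j\lambda_j\xi_j=0.$$
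Since $\|\nabla f_\lambda(x)\|\le M$, the point $x$ lies in a closed ball $B$ independent of $\lambda$ and $\gamma$.

We claim that some point $u$ satisfies $\xi_j\in\partial g_j(u)$ for all $j$ and $\|u-x\|\le H\gamma M$, with $H$ independent of $\lambda$ and $\gamma$. If the $g_j$ are equal, take $u=u_1$.

In the polyhedral case, let $Q_j$ be the polyhedron on which all affine pieces of $g_j$ active at $u_j$ are active. Then $\xi_j\in\partial g_j(u)$ for $u\in Q_j$, and $\dist(x,Q_j)\le\gamma M$. Only finitely many tuples $(Q_1,\dots,Q_m)$ are possible. For a tuple with empty intersection, $\max_j\dist(\cdot,Q_j)$ has a positive minimum on $B$, so that tuple does not occur for small $\gamma$. For the others, Hoffman's bound \cite{H52} gives $\dist(\cdot,\bigcap_jQ_j)\le H\max_j\dist(\cdot,Q_j)$ with a common $H$. This proves the claim.

It follows that $\nabla f_\lambda(u)-\nabla f_\lambda(x)\in\partial F_\lambda(u)$. Strong convexity gives $\|u-x_F(\lambda)\|\le(L/\mu)\|u-x\|$, so we can take $C=(1+L/\mu)HM$. Finally, $G\in\mathcal S_\kappa$ for $\gamma=1/(\mu\kappa-L)$ when $\kappa>L/\mu$. Theorems \ref{simplex} and \ref{lower} give the last statement.
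\qed

\section{Exact Smoothing for Two Objectives}

For two objectives, the obstruction is geometric and can be described completely. An \emph{arc} is the image of a continuous injective map $\sigma:[0,1]\to\R^n$.

\begin{theorem}\label{arcs}
The Pareto set of a map in $\mathcal S$ with two objectives is a point or an arc. For an arc $\Gamma=\sigma([0,1])$, the following conditions are equivalent:
\begin{enumerate}
\item[(1)] $\Gamma=P(G)$ for some $G\in\mathcal S$.
\item[(2)] $\Gamma=P(G)$ for some $G\in\mathcal S$ with two objectives.
\item[(3)] There is a continuous map $v:[0,1]\to\R^n$ such that
\begin{equation}\label{field}
\sgn(s-t)\,\langle v(t),\sigma(s)-\sigma(t)\rangle\ge\|\sigma(s)-\sigma(t)\|\quad\text{for all}\ s,t\in[0,1].
\end{equation}
\end{enumerate}
\end{theorem}
{\it Proof}
Condition (3) does not depend on the parametrization, since reversing the orientation only changes the sign of $v$.

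First, let $G\in\mathcal S_\kappa$ have two objectives, with $\mu_j=1$, and suppose $P(G)$ is not a point. Put $x(t)=x_G(1-t,t)$ and $w(t)=\nabla G_1(x(t))-\nabla G_2(x(t))$. Optimality gives
\begin{equation}\label{two}
\nabla G_1(x(t))=t\,w(t),\qquad\nabla G_2(x(t))=-(1-t)\,w(t).
\end{equation}
The objectives have no common minimizer, so $w(t)\ne0$. Hence $x(t)$ determines $t$, and $P(G)$ is an arc. The gradient of $(1-s)G_1+sG_2$ is $0$ at $x(s)$ and $(t-s)w(t)$ at $x(t)$. Therefore
\begin{align*}
(s-t)\langle w(t),x(s)-x(t)\rangle&\ge\|x(s)-x(t)\|^2\\
&\ge\kappa^{-1}|s-t|\,\|w(t)\|\,\|x(s)-x(t)\|.
\end{align*}
So \eqref{field} holds with $v=\kappa w/\|w\|$. This proves the first statement and that (2) implies (3).

Next, assume (1), and let $\sigma(t_j)$ be the minimizer of $G_j$. By Lemma \ref{retract}(a), the strict sublevel sets of $G_j\circ\sigma$ are intervals. Hence $G_j(\sigma(t))\le G_j(\sigma(0))$ for $0\le t\le t_j$. Applying \eqref{strict} at $t=\min_jt_j$ shows that $\min_jt_j=0$. Likewise $\max_jt_j=1$. By Theorem \ref{simplex}, the Pareto set of two objectives attaining these extremes is a connected subset of $\Gamma$ containing both ends. It equals $\Gamma$, and (2) holds.

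Finally, assume (3). On an interval where $\|v-v(t_0)\|\le\frac12$, we have
$$\langle v(t_0),\sigma(s)-\sigma(t)\rangle\ge\tfrac12\|\sigma(s)-\sigma(t)\|\qquad\text{for}\ t<s.$$
Summing along partitions, the length of $\sigma([t,s])$ is at most $2\|v(t_0)\|\,\|\sigma(s)-\sigma(t)\|$. Thus $\Gamma$ has finite length, and we may assume that $\sigma$ has constant speed. The same estimate, together with compactness and injectivity, gives $b>0$ with $\|\sigma(s)-\sigma(t)\|\ge b|s-t|$ for all $s,t$. Replace $v$ by a $C^1$ map within distance $\frac12$ of it, and multiply by $2/b$. Then, for some $K>0$ and all $r,s$,
\begin{align*}
\sgn(s-r)\langle v(r),\sigma(s)-\sigma(r)\rangle&\ge|s-r|,\\
\|v'(r)\|\,\|\sigma(s)-\sigma(r)\|&\le K|s-r|.
\end{align*}
Define $a_1(t)=e^{Kt}-1$ and $a_2(t)=1-e^{K(1-t)}$, so that $a_j'=K(1+|a_j|)$. Put
$$\xi_j(t)=a_j(t)v(t),\qquad\phi_j(t)=\int_0^t\langle\xi_j(r),\sigma'(r)\rangle\,dr.$$
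The two preceding estimates give
$$\sgn(s-r)\langle\xi_j'(r),\sigma(s)-\sigma(r)\rangle\ge(a_j'(r)-K|a_j(r)|)\,|s-r|=K|s-r|.$$
Integrating by parts, we obtain
\begin{align*}
\phi_j(s)-\phi_j(t)-\langle\xi_j(t),\sigma(s)-\sigma(t)\rangle&=\int_t^s\langle\xi_j'(r),\sigma(s)-\sigma(r)\rangle\,dr\\
&\ge\tfrac K2(s-t)^2.
\end{align*}
Since $\sigma$ and $\xi_j$ are Lipschitz, Lemma \ref{interp} gives $G=(G_1,G_2)\in\mathcal S$ with $\nabla G_j(\sigma(t))=a_j(t)v(t)$. Hence $\sigma(t)=x_G(1-\tau(t),\tau(t))$, where $\tau=a_1/(a_1-a_2)$. The function $\tau$ maps $[0,1]$ onto $[0,1]$. So $P(G)=\Gamma$, and (1) holds.
\qed

We apply the characterization to piecewise quadratic problems, whose Pareto sets may have corners.

\begin{theorem}\label{plq}
Suppose $m=2$, the $f_j$ are quadratic and the $g_j$ are polyhedral. Then $F$ has an exact smoothing with two objectives.
\end{theorem}
{\it Proof}
If $P(F)=\{c\}$, take $G_1=G_2=\frac12\|\cdot-c\|^2$. Otherwise, put $x(t)=x_F(1-t,t)$. We first describe this path.

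Partition $\R^n$ according to the active affine pieces of $g_1$ and $g_2$. Each cell $Q$ is open in its affine hull, and on $Q$ the function $F_j$ agrees with a strongly convex quadratic $q_j$. Let $x_Q(t)$ minimize $(1-t)q_1+tq_2$ over the affine hull. It is a rational function of $t$, smooth on $[0,1]$, and $x(t)=x_Q(t)$ whenever $x(t)\in Q$. So, at every $t$, the continuous map $(x,F_1\circ x,F_2\circ x)$ agrees with one of the finitely many rational maps $(x_Q,q_1\circ x_Q,q_2\circ x_Q)$. Distinct rational maps agree at only finitely many points. Hence $[0,1]$ splits into finitely many intervals, on each of which a single one of these maps applies.

Take gradients and Hessians within the affine hull of $Q$. Let $w(t)=\nabla(q_1-q_2)(x_Q(t))$, and let $H_t$ be the Hessian of $(1-t)q_1+tq_2$. Differentiating the optimality condition gives $H_tx_Q'=w$. If $w$ vanishes somewhere, then $q_1$ and $q_2$ have a common minimizer on the affine hull, and $x_Q$ is constant. Otherwise $\|x_Q'\|$ is bounded away from zero. Put $\omega=\langle w,x_Q'\rangle\ge\mu\|x_Q'\|^2$ on each interval. Using \eqref{two} for $q_1,q_2$, we find $b>0$ such that, except at finitely many $t$,
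\begin{equation}\label{speed}
(F_1\circ x)'=t\omega,\qquad(F_2\circ x)'=-(1-t)\omega,\qquad\omega\ge b\|x'\|.
\end{equation}
Delete the intervals on which $x$ is constant and rescale the parameter. This gives a piecewise $C^1$ parametrization $\sigma$ of $P(F)$ with nonzero one-sided derivatives. It is injective, because $F_1-F_2$ increases strictly along it.

Next, fix $c=x(t)$. Choose $\xi_j\in\partial F_j(c)$ with $(1-t)\xi_1+t\xi_2=0$, and put $v=\xi_1-\xi_2$. Then $\xi_1=tv$ and $\xi_2=-(1-t)v$. For $s>t$, the subgradient inequality and \eqref{speed} give
$$(1-t)\langle v,x(s)-c\rangle\ge F_2(c)-F_2(x(s))\ge b\int_t^s(1-r)\|x'(r)\|\,dr.$$
Unless $x$ is constant on $[t,1]$, choose $s_0\in(t,1)$ with $x(s_0)\ne c$. The right-hand side is at least $b(1-s_0)\|x(s)-c\|$ for $s\le s_0$, and at least a positive constant for $s>s_0$. Since $P(F)$ is bounded, in every case there is $b_c>0$ with
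$$\langle v,x(s)-c\rangle\ge b_c\|x(s)-c\|\qquad\text{for all}\ s>t.$$
The same argument with $F_1$ gives this bound for $-v$ and $s<t$. Writing $c=\sigma(t_0)$, we obtain a multiple $v_c$ of $v$ such that
\begin{equation}\label{margin}
\sgn(s-t_0)\langle v_c,\sigma(s)-c\rangle\ge2\|\sigma(s)-c\|\qquad\text{for all}\ s.
\end{equation}

It remains to make this choice continuous. Letting $s\to t_0$ from either side in \eqref{margin} shows that $\langle v_c,\sigma'\rangle\ge\|\sigma'\|$ almost everywhere on a relatively open interval $I\ni t_0$. By integration, \eqref{field} holds with $v(t)=v_c$ for $s,t\in I$. For $s\notin I$, the distance $\|\sigma(s)-c\|$ is bounded away from zero, so the factor $2$ in \eqref{margin} gives \eqref{field} for all $t$ close to $t_0$. Thus a constant vector satisfies \eqref{field} near each $t_0$. For fixed $t$, the vectors satisfying \eqref{field} form a convex set. A partition of unity now gives a continuous $v$, and Theorem \ref{arcs} applies.
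\qed

\begin{remark}
Polyhedrality cannot be omitted. On $\R^2$, let
$$F_1(x)=\tfrac12\|x-(-1,1)\|^2+\|x\|,\qquad F_2(x)=\tfrac12\|x-(1,1)\|^2+\|x\|.$$
The Pareto set is the arc $\sigma(s)=(1-(1+s^2)^{-1/2})(s,1)$, $|s|\le1$. It has a cusp at the origin, since $\sigma(s)/\|\sigma(s)\|\to e_2$ as $s\to0$ from either side. At $t=0$, condition \eqref{field} would require both $\langle v,e_2\rangle\ge1$ and $\langle v,e_2\rangle\le-1$. So $F$ has no exact smoothing, with any number of objectives.
\end{remark}

\section{Lifted Moreau Envelope for MCOPs}

We now allow additional variables. In return, we require that the solution of every weighted sum be preserved.

\begin{definition}
A \emph{smooth lifting} of $F$ with $r$ additional variables is a convex map $G:\R^n\times\R^r\to\R^m$ with locally Lipschitz gradients such that, for each $\lambda\in\Delta_m$, the function $G_\lambda$ has a minimizer and every minimizer $(x,y)$ satisfies $x=x_F(\lambda)$.
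\end{definition}

Let $V=\{y\in\R^m:\sum_jy_j=0\}$, which we identify with $\R^{m-1}$, and let $\Pi$ be the orthogonal projection onto $V$. Note that $\Pi$ is injective on $\Delta_m$. For any $\gamma>0$, define on $\R^n\times V$
\begin{equation}\label{envelope}
\Psi(x,y)=\max_j\{F_j(x)-y_j\},\qquad E_j(x,y)=y_j+\Psi^\gamma(x,y).
\end{equation}
The function $\Psi(\cdot,y)$ is the scalarization of Pascoletti and Serafini \cite{PS84} with reference point $y$, and smoothing such maxima is the idea used in \cite{AMV26,LZ24}. Here the reference point becomes a variable, and the Moreau envelope is taken jointly in $(x,y)$. For $m=1$, $E$ is the usual Moreau envelope.

\begin{theorem}\label{lift}
For every \eqref{MCOP} and every $\gamma>0$, the following statements hold.
\begin{enumerate}
\item[(a)] $E$ is a smooth lifting of $F$ with $m-1$ additional variables, and its gradients are $1/\gamma$-Lipschitz.
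\item[(b)] The map
$$z(\lambda)=\big(x_F(\lambda),\ \Pi(F(x_F(\lambda))-\gamma\lambda)\big)$$
is a homeomorphism of $\Delta_m$ onto $P(E)$. In particular, $P(E)$ projects onto $P(F)$.
\item[(c)] For all $(x,y)$,
$$\dist(x,P(F))\le\left(\gamma+\frac1\mu\right)\min_{\nu\in\Delta_m}\|\nabla E_\nu(x,y)\|.$$
\item[(d)] There is also a strongly convex smooth lifting on $\R^n\times V$ with Lipschitz gradients and Pareto set $P(E)$.
\end{enumerate}
\end{theorem}
{\it Proof}
The function $\Psi$ is finite and convex, so each $E_j$ is convex with a $1/\gamma$-Lipschitz gradient. The subdifferential $\partial\Psi(u,v)$ consists of the pairs $(\xi,-\Pi\lambda)$ for which $\lambda\in\Delta_m$ is supported on the indices attaining the maximum and $\xi\in\partial F_\lambda(u)$.

We have $\nabla E_\lambda=\nabla\Psi^\gamma+(0,\Pi\lambda)$. Put $v=y+\gamma\Pi\lambda$. By \eqref{moreau}, $(x,y)$ minimizes $E_\lambda$ if and only if $(0,-\Pi\lambda)\in\partial\Psi(x,v)$. This means that $x=x_F(\lambda)$ and that $F_j(x)-v_j=\Psi(x,v)$ whenever $\lambda_j>0$. The choice $v=\Pi F(x)$ makes all indices active. Hence $z(\lambda)$ is a minimizer, and (a) holds.

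At any minimizer $(x,y)$ of $E_\lambda$,
\begin{equation}\label{values}
\begin{aligned}
E_j(x,y)&=v_j+\Psi(x,v)-\gamma(\Pi\lambda)_j+\tfrac\gamma2\|\Pi\lambda\|^2\\
&\ge F_j(x_F(\lambda))-\gamma(\Pi\lambda)_j+\tfrac\gamma2\|\Pi\lambda\|^2.
\end{aligned}
\end{equation}
Equality holds for all $j$ exactly when $v=\Pi F(x)$, that is, when $(x,y)=z(\lambda)$. So $z(\lambda)$ dominates all other minimizers of $E_\lambda$, which gives $P(E)\subset z(\Delta_m)$. A point dominating $z(\lambda)$ would minimize $E_\lambda$ and contradict \eqref{values}. Hence $P(E)=z(\Delta_m)$. The map $z$ is continuous, and it is injective because $\nabla\Psi^\gamma(z(\lambda))=(0,-\Pi\lambda)$. This proves (b).

At an arbitrary point, \eqref{moreau} gives $\nabla\Psi^\gamma(x,y)=(\xi,-\Pi\lambda)$ with $\lambda\in\Delta_m$ and $\xi\in\partial F_\lambda(x-\gamma\xi)$. By strong convexity, $\|x-\gamma\xi-x_F(\lambda)\|\le\|\xi\|/\mu$. Since $\xi$ is the first block of every $\nabla E_\nu(x,y)$, (c) follows.

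For (d), consider the values and gradients of $\Psi^\gamma$ on $P(E)$. For the points $z(\lambda)$ and $z(\nu)$, the left-hand side in Lemma \ref{interp} is, by \eqref{values},
\begin{align*}
E_\lambda(z(\nu))-E_\lambda(z(\lambda))&=F_\lambda(x_F(\nu))-F_\lambda(x_F(\lambda))+\tfrac\gamma2\|\nu-\lambda\|^2\\
&\ge\tfrac\mu2\|x_F(\nu)-x_F(\lambda)\|^2+\tfrac\gamma2\|\nu-\lambda\|^2.
\end{align*}
The map $F$ is Lipschitz on the compact set $P(F)$, so the hypothesis of that lemma holds. Let $h$ be the resulting strongly convex function. For the objectives $y_j+h(x,y)$, the point $z(\lambda)$ is the unique minimizer of the sum with weights $\lambda$. This proves (d).
\qed

\begin{remark}
The smoothings in Theorem \ref{plq} and in (d) are built from the Pareto set, so those results are existence statements. The envelope $E$ is explicit, and one evaluation costs one proximal subproblem for $\Psi$. Its objectives differ by linear functions. If the method of \cite{J23} is applied to $E$, all $m$ BFGS matrices therefore coincide, and the dual of the direction subproblem is a quadratic program over $\Delta_m$. Part (c) converts a stopping test for $E$ into an error bound for $F$, without letting $\gamma$ tend to zero. We do not claim a convergence rate for this method.
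\end{remark}

The number of additional variables is optimal.

\begin{theorem}\label{minimal}
Suppose that, for some $c$, the set $W=\{\lambda\in\Delta_m:x_F(\lambda)=c\}$ has nonempty interior in $\Delta_m$ and does not meet the relative boundary of $\Delta_m$. Then every smooth lifting of $F$ has at least $m-1$ additional variables. For each $m\ge2$, this applies to \eqref{lasso} with $\alpha=m-\frac12$.
\end{theorem}
{\it Proof}
Let $G$ be a smooth lifting with $r$ additional variables. For $y\in\R^r$, put
$$A(y)=\begin{pmatrix}\nabla G_1(c,y)&\cdots&\nabla G_m(c,y)\\1&\cdots&1\end{pmatrix},\qquad e=(0,\dots,0,1)^T.$$
By convexity and the definition of a lifting, a weight $\lambda\in\Delta_m$ belongs to $W$ if and only if $A(y)\lambda=e$ for some $y$.

At such a point $y$, the matrix $A(y)$ has full column rank. Indeed, if $A(y)d=0$ with $d\ne0$, then $\sum_jd_j=0$, and the line $\lambda+\R d$ meets the relative boundary of $\Delta_m$. The point of intersection would belong to $W$.

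On the open set where $A(y)$ has full column rank, the map
$$y\mapsto(A(y)^TA(y))^{-1}A(y)^Te$$
is locally Lipschitz, and its image contains $W$. Locally Lipschitz maps do not increase Hausdorff dimension, so $r\ge m-1$.

For \eqref{lasso} and $c=0$, we have $W=\{\lambda\in\Delta_m:\lambda_j\le1/\alpha\ \text{for all}\ j\}$. This set contains a neighborhood of the barycenter because $\alpha<m$. It misses the relative boundary because $\alpha>m-1$.
\qed

\section{Conclusions}

We have studied whether the exactness of the Moreau envelope extends to MCOPs. For quadratic plus polyhedral objectives, exact smoothing in the original variables is always possible with two objectives and fails on an open set of problems with three. On that set, the best error at condition number $\kappa$ has order $1/\kappa$. Adding $m-1$ variables restores exactness for every MCOP, and no smaller number preserves the solutions of all weighted sums in general.

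Two questions remain open. For distinct Lipschitz terms $g_j$ that are not polyhedral, the usual estimate $0\le g_j-g_j^\gamma\le\gamma M^2/2$ gives only $\err_F(\kappa)=O(\kappa^{-1/2})$, and we do not know whether the order $1/\kappa$ can always be reached. It would also be useful to analyze quasi-Newton methods on the envelope \eqref{envelope} with inexact evaluations, as was done in \cite{LMH19} for one objective.

\end{document}
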